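\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amsfonts}
\def\x{\mathbf{x}}
\def\ba{\mathbf{a}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\R{\mathbb{R}}
\def\bS{\mathbb{S}}
\def\E{\mathcal{E}}
\def\bH{\mathbf{H}}
\def\bl{\boldsymbol{\ell}}
\def\bom{\boldsymbol{\Omega}}

\begin{document}
\begin{frontmatter}

\title{Detection of Polynomials in a Few Linear Forms: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Lasserre's theorem that the rank of randomly sampled gradients reveals, with probability $1$, how many linear forms are needed to write a polynomial. Both implications come from one argument, which uses no determinant, no induction and no theorem on zeros of multivariate polynomials.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the problem of minimizing a polynomial $h\in\R[x_1,\ldots,x_n]$ on a set $\bom\subset\R^n$. If
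\begin{equation}
\label{sparse}
h(\x)\,=\,f(\bl^T\x)\,,\quad \forall\x\in\R^n\,,
\end{equation}
where $\bl\in\R^{n\times m}$, then it suffices to minimize the $m$-variate function $f$ on $\bl^T\bom$. This note is about finding $\bl$, and the smallest possible $m$, from values of $\nabla h$.

\subsubsection{Motivation.}
\cite{lasserre} exploits \eqref{sparse} on the sphere and on polytopes, and detects it by evaluating $\nabla h$ at random points until the rank of the gradients stops growing. The procedure, inspired by the active subspaces of \cite{constantine}, is justified by the detection theorem \cite[Theorem 3]{lasserre}, which is the result that we reprove. In algebra the smallest $m$ is called the number of \emph{essential variables}. \cite{carlini} expresses it as a rank, and \cite{kayal} computes it from random evaluations of the partial derivatives.

The original proof works with two Gram determinants, which are polynomials in $nm$ and $n(m+1)$ variables. It relies on the \emph{zero-set theorem}: a nonzero multivariate polynomial vanishes only on a Lebesgue null set. Its longer half is a separate converse, with a kernel vector for each sample and an exceptional set to be controlled.

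Shorter proofs can be assembled from work on other questions. One may exhibit a minor that is nonzero at one sample, as in \cite[Theorem 2.6]{boulle}, or expand a determinant inductively, as in \cite[Theorem 0.1]{dellaccio}. Both arguments invoke the zero-set theorem in an analytic version. The closest work is that of \cite{eaton} on linear independence of random vectors, simplified with Fubini's theorem by \cite{malley}. To apply it to gradients one must first show that proper subspaces of their span have probability zero, which is the zero-set theorem again.

That theorem carries the difficulty, since it can in turn be read off from the detection theorem (Remark \ref{rem-zero}). It is usually proved by induction on the number of variables, or from the implicit function theorem as in \cite{mityagin}.

\subsubsection{Contribution.} There are two simplifications.

(i) We work with the true dimension $d$ of the span of the gradients instead of the candidate $m$. Almost surely $k$ sampled gradients have rank $\min(k,d)$, so no converse is left to prove.

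(ii) Fewer than $d$ gradients always miss, in their span, the gradient at some point $\ba$. We use this same point as the center of polar coordinates, and then only need that a nonzero polynomial in \emph{one} variable has finitely many roots. This removes the determinants, the inductions and the appeal to the zero-set theorem.

The ingredients are classical. Freezing earlier sample points is the device of \cite{eaton} and \cite{malley}. Studying a zero set along lines is folklore, and \cite{moshkovitz} uses lines to remove the induction from the Schwartz--Zippel lemma over finite fields. Our contribution is to combine them into a complete proof of a few lines. Over the Eaton--Perlman--Malley route, the gain is that the zero-set theorem and its proof give way to the single integral \eqref{polar}.

\section{Sparsity and its detection}

\subsection{Notation and definitions}

Let $\E_n$ and $\bS^{n-1}$ be the Euclidean unit ball and sphere of $\R^n$. Let $\mu$ be the uniform distribution on $\E_n$, and $\sigma$ the surface measure on $\bS^{n-1}$ (counting measure if $n=1$). For $h\in\R[\x]$ put
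\[V\,:=\,{\rm span}\{\nabla h(\x):\x\in\E_n\}\,,\qquad d\,:=\,\dim V\,.\]
Given independent points $\x(1),\x(2),\ldots$ with law $\mu$, put
\[\bH_k\,:=\,[\nabla h(\x(1)),\ldots,\nabla h(\x(k))]\,\in\,\R^{n\times k}\,.\]
The real matrices $\bH_k$ and $\bH_k^T\bH_k$ have the same kernel, hence the same rank. An empty family spans $\{0\}$, and $\bH_0$ has rank $0$.

\subsection{Gradients and the sparse form}

The following version of \cite[Theorem 2]{lasserre} explains the role of $V$. It is not used in the proof of Theorem \ref{th-main}.

\begin{prop}
\label{prop-form}
Let $h\in C^1(\R^n)$ and let $\bl\in\R^{n\times m}$ have rank $m$. Then \eqref{sparse} holds for some $f\in C^1(\R^m)$ if and only if $\nabla h(\x)$ lies in the range of $\bl$ for all $\x\in\R^n$. In that case one may take
\begin{equation}
\label{def-f}
f(X)\,:=\,h(\bl\,(\bl^T\bl)^{-1}X)\,.
\end{equation}
\end{prop}

\begin{pf}
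If \eqref{sparse} holds then $\nabla h(\x)=\bl\,\nabla f(\bl^T\x)$. Conversely, the segment from $\x$ to its projection $\bl(\bl^T\bl)^{-1}\bl^T\x$ is orthogonal to the range of $\bl$, hence to $\nabla h$. So $h$ is constant on it, which gives \eqref{sparse} with \eqref{def-f}.
\end{pf}

\subsection{Detection by random sampling}

\begin{thm}
\label{th-main}
Let $h\in\R[\x]$. With probability $1$, the columns of $\bH_d$ form a basis of $V$ and
\begin{equation}
\label{rank}
{\rm rank}(\bH_k^T\bH_k)\,=\,\min(k,d)\,,\quad\forall k\geq0\,.
\end{equation}
In particular, for every integer $m\geq0$, one has $\dim V=m$ if and only if, with probability $1$,
\begin{equation}
\label{test}
{\rm rank}(\bH_k^T\bH_k)\,=\,m\,,\quad k=m,\,m+1\,.
\end{equation}
\end{thm}

\begin{pf}
Let $1\leq i\leq d$. Fix $\x(1),\ldots,\x(i-1)$, let $W$ be the span of their gradients, and let
\[Z\,:=\,\{\x\in\R^n:\nabla h(\x)\in W\}\,.\]
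As $\dim W<d$, there is $\ba\in\E_n$ with $\nabla h(\ba)\notin W$, and so $\bv\cdot\nabla h(\ba)\neq0$ for some $\bv\in W^\perp$. For each $\bu\in\bS^{n-1}$, the univariate polynomial
\[t\,\mapsto\,\bv\cdot\nabla h(\ba+t\bu)\]
is nonzero at $t=0$ and vanishes whenever $\ba+t\bu\in Z$. Hence $\ba+t\bu\in Z$ for only finitely many $t$, and in polar coordinates centered at $\ba$,
\begin{equation}
\label{polar}
{\rm vol}(Z)=\int_{\bS^{n-1}}\!\int_0^\infty\! 1_Z(\ba+t\bu)\,t^{n-1}\,dt\,d\sigma(\bu)=0\,.
\end{equation}
Since $\x(i)$ is independent of the fixed points, Fubini's theorem\footnote{The set $Z$ is closed. The event in question is ${\rm rank}\,\bH_i>{\rm rank}\,\bH_{i-1}$, which is Borel because rank is lower semicontinuous.} shows that $\nabla h(\x(i))$ is almost surely outside the span of its predecessors.

This holds for each $i\leq d$, so the first $d$ gradients almost surely form a basis of $V$. All later ones lie in $V$, and \eqref{rank} follows. Finally, $\min(m,d)=\min(m+1,d)=m$ exactly when $d=m$. Thus \eqref{test} has probability $1$ if $d=m$, and probability $0$ otherwise.
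\end{pf}

\begin{rem}
\label{rem-zero}
Theorem \ref{th-main} implies the zero-set theorem, which is why we did not quote the latter. Given a polynomial $p\neq0$, choose $h\in\R[\x]$ with $\partial h/\partial x_1=p$. Some vector of $V$ has a nonzero first coordinate. With probability $\mu(\{p=0\})^d$ the first row of $\bH_d$ is zero, and then its columns do not span $V$. Hence $\mu(\{p=0\})=0$. Applying this to $\x\mapsto p(r\x)$, $r=1,2,\ldots$, covers all of $\R^n$.
\end{rem}

\subsection{Application to optimization}

The procedure of \cite{lasserre}, in exact arithmetic, is as follows:
\begin{itemize}
\item Append one sampled gradient at a time.
\item Stop at the first $k\geq1$ with ${\rm rank}\,\bH_k={\rm rank}\,\bH_{k-1}$.
\item Return $\bl:=\bH_{k-1}$.
\end{itemize}

\begin{cor}
With probability $1$ the procedure stops at $k=d+1$, and \eqref{sparse} holds with the returned matrix $\bl$ and the polynomial $f$ in \eqref{def-f}. No representation \eqref{sparse} has fewer than $d$ linear forms.
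\end{cor}

\begin{pf}
By Theorem \ref{th-main}, almost surely $k=d+1$ and the columns of $\bl$ form a basis of $V$. For $\bv\in V^\perp$ and $\x\in\R^n$, the polynomial $t\mapsto\bv\cdot\nabla h(t\x)$ vanishes near $0$, hence also at $t=1$. So $\nabla h(\x)\in V$ on all of $\R^n$, and Proposition \ref{prop-form} applies. (If $d=0$ then $h$ and $f$ are constant.) Lastly, by the chain rule any representation \eqref{sparse} places $V$ in the span of $m$ vectors, so $m\geq d$.
\end{pf}

Since all gradients lie in $V$, the only property of $\mu$ that matters is that it vanishes on Lebesgue null sets. The same proofs therefore cover sampling from any density on $\R^n$, such as the uniform one on $[0,1]^n$.

Thus, after $d+1$ gradient evaluations, almost surely
\[\inf\{h(\x):\x\in\bom\}\,=\,\inf\{f(X):X\in\bl^T\bom\}\]
for every $\bom\subset\R^n$, and the right-hand side has only $d$ variables. Explicit forms of this reduced problem for the sphere and for polytopes are given in \cite[Section 2.4]{lasserre}.

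\end{document}
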